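\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\D}{\mathbb{D}}

\title{\bf How Much Local Acceleration Can a Globally\\ Convergent Value Iteration Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
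The $\alpha$-value iteration of Gargiani et al.\ converges on every discounted Markov Decision Process. It is also asymptotically faster than value iteration when the Bellman residual is smooth at the solution and the optimal transition matrix has positive eigenvalues. We determine how large such a gain can be for any method that combines Bellman evaluations with coefficients fixed in advance. For every discount factor $\gamma$, global convergence limits the guaranteed speed-up to $\pi/(2\max_{0\le x\le\pi/2}x\cos x)=2.7995\ldots$. This constant is sharp as $\gamma\to1$, and in that limit we find the entire trade-off between the global and the local rate in closed form. The trade-off is attained by an explicit extrapolation of value iterates that is a contraction on every instance. Varying $\alpha$ over time achieves much less: the best speed-up is then $1+(2\log\log H+\mathcal O(1))/\log H$, where $H=1/(1-\gamma)$.
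\end{abstract}

\section{INTRODUCTION}

Value iteration (VI) solves every discounted Markov Decision Process (MDP) from every starting point and has no parameter to tune. Its convergence rate is the discount factor $\gamma$, so it is slow when the horizon $H=1/(1-\gamma)$ is long. One would like a variant that is just as dependable and is faster on favorable instances.

Relaxation is among the oldest proposals~\cite{kushner,porteus}. Gargiani, Zanelli, Liao-McPherson, Summers and Lygeros~\cite{gargiani} obtain it as a semismooth Newton-type method in which $\alpha I$ replaces the generalized Jacobian, and call it $\alpha$-VI. For suitable $\alpha<1$, depending only on $\gamma$, they prove two guarantees at once. The method converges globally on all MDPs, and its asymptotic rate is better than $\gamma$ if the Bellman residual is smooth at the solution and the optimal transition matrix has positive eigenvalues. The guaranteed speed-up, however, is a factor $1+\mathcal O(1/H)$.

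Other works secure one of the two guarantees. Goyal and Grand-Cl\'ement~\cite{goyal} use momentum to gain a factor of order $\sqrt H$ in the evaluation of reversible policies, and show that their iteration can diverge on a cycle with four states. Akian et al.~\cite{akian} describe the spectra on which schemes of this kind accelerate, and Lee~\cite{lee} gives instance-dependent conditions under which a small momentum term helps in control. Lower bounds show that first-order methods cannot improve the rate $\gamma$ in the worst case~\cite{goyal,leeryu}; the disc theorem of Jeltsch and Nevanlinna~\cite{jeltsch} is an analogue for Runge--Kutta methods. A bound on the gain of one family of polynomial filters, for firmly nonexpansive maps, appears in~\cite{papf}.

In this work we ask how much local acceleration is compatible with global convergence. To our knowledge this trade-off has not been studied. We consider all \emph{preset} methods, whose coefficients may depend on $\gamma$ and on the iteration counter but not on the instance. Our contributions are as follows.
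\begin{itemize}
\item In Section~\ref{sec:limit}, we prove a family of linear inequalities between the global and the local speed of a preset method. They imply that a globally convergent method cannot guarantee a speed-up above $2.7995\ldots$, whatever its memory and whatever $\gamma$.
\item In Section~\ref{sec:extrap}, we construct methods that approach every point of the resulting trade-off curve as $\gamma\to1$. They are contractions for the nonlinear Bellman equation and store one vector more than VI.
\item In Section~\ref{sec:schedules}, we treat $\alpha$-VI with an arbitrary sequence $\{\alpha_k\}$ and prove matching bounds: the optimal speed-up is $1+(2\log\log H+\mathcal O(1))/\log H$.
\end{itemize}

\noindent\textbf{Notation.} For vectors, $\Vert\cdot\Vert$ is the infinity norm. Logarithms are natural and $\delta=\log(1/\gamma)$, so that $\delta\ge 1/H$ and $\delta=1/H+\mathcal O(H^{-2})$. The closed unit disc is $\D$. For a polynomial $p$, we write $\Vert p\Vert_K$ for its maximum modulus on $K\subset\mathbb C$ and $\Vert p\Vert_1$ for the sum of the moduli of its coefficients.

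\section{BACKGROUND}

An MDP has finitely many states $s\in\{1,\dots,n\}$, finite action sets $\mathcal A(s)$, costs $g(s,a)$ and transition probabilities $P(s,a,s')$. The discount factor $\gamma\in(0,1)$ is given, and ``every MDP'' means every MDP, of any size, with this discount factor. The Bellman operator
\[
(T\theta)(s)=\min_{a\in\mathcal A(s)}\Big\{g(s,a)+\gamma\sum_{s'}P(s,a,s')\theta(s')\Big\}
\]
is a $\gamma$-contraction, and its fixed point $\theta^*$ is the optimal cost. Hence the Bellman residual $r(\theta)=\theta-T\theta$ satisfies
\begin{equation}\label{eq:residual}
\Vert r(T\theta)\Vert\le\gamma\Vert r(\theta)\Vert,\qquad \Vert\theta-\theta^*\Vert\le H\Vert r(\theta)\Vert .
\end{equation}

The map $r$ is piecewise affine. If it is continuously differentiable near $\theta^*$, then on a neighborhood of $\theta^*$
\begin{equation}\label{eq:affine}
T\theta-\theta^*=\gamma P^*(\theta-\theta^*),
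\end{equation}
where $P^*$ is the transition matrix of an optimal policy. We call such an MDP \emph{spectrally real} if the eigenvalues of $P^*$ are real, and \emph{spectrally positive} if they are also positive. Spectral positivity is the hypothesis under which $\alpha$-VI is shown to accelerate in~\cite[Section III-C]{gargiani}. An MDP is spectrally real if, for example, its optimal policy is unique and induces an irreducible reversible chain.

\subsection{Preset Methods}

\begin{definition}[preset method]
A preset method generates query points $y_k$ and estimates $\theta_k$, for $k\ge0$. Each of them is an affine combination of $\theta_0,Ty_0,\dots,Ty_{k-1}$ whose real coefficients depend only on $\gamma$ and $k$.
\end{definition}

The index $k$ counts Bellman evaluations. The class contains the \emph{scalar schedules}
\begin{equation}\label{eq:schedule}
\theta_{k+1}=\theta_k-\alpha_k^{-1}r(\theta_k),\qquad\alpha_k\in\mathbb R\setminus\{0\},
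\end{equation}
of which VI and $\alpha$-VI are the constant cases. It also contains the momentum iterations of~\cite{goyal,akian}, anchored VI~\cite{leeryu} and Chebyshev iterations~\cite{golub}. It excludes methods that react to observed residuals, such as safeguarded or Anderson-type iterations.

\begin{definition}[exponents]
A preset method is \emph{safe} if $\theta_k\to\theta^*$ for every MDP and every $\theta_0$. It has \emph{global exponent} $b\in\mathbb R$ if
\[
\limsup_{k\to\infty}\Vert\theta_k-\theta^*\Vert^{1/k}\le\gamma^{b}
\]
for every MDP and every $\theta_0$. It has \emph{local exponent} $\sigma\in\mathbb R$ if this upper limit is at most $\gamma^\sigma$ for every spectrally positive MDP and every $\theta_0$ in some neighborhood of $\theta^*$.
\end{definition}

VI has exponents $(b,\sigma)=(1,1)$, so $\sigma$ is the factor by which a method improves the asymptotic guarantee of VI. Every safe method has global exponent $0$.

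If there is one action per state, with transition matrix $P$, then \eqref{eq:affine} holds everywhere with $P^*=P$. Induction on $k$ gives real polynomials $p_k$, which depend only on the method and on $\gamma$, such that
\begin{equation}\label{eq:poly}
\theta_k-\theta^*=p_k(P)(\theta_0-\theta^*),\qquad\deg p_k\le k,\qquad p_k(1/\gamma)=1 .
\end{equation}

\begin{example}\label{ex:alpha}
For $\alpha$-VI, $p_k(z)=(1-(1-\gamma z)/\alpha)^k$. Convergence on the two-state cycle, which has the eigenvalue $-1$, requires $\alpha>(1+\gamma)/2$. The eigenvalue $1$ then gives $\gamma^\sigma\ge(3\gamma-1)/(1+\gamma)$. Thus safe $\alpha$-VI has $\sigma\le1+\mathcal O(1/H)$, and $\sigma<1.006$ when $\gamma=0.99$.
\end{example}

\subsection{Classical Inequalities}

If $\deg p\le k$, then
\begin{equation}\label{eq:growth}
|p(z)|\le\max\{1,|z|\}^k\,\Vert p\Vert_\D,\qquad \Vert p\Vert_1\le\sqrt{k+1}\,\Vert p\Vert_\D .
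\end{equation}
The first bound is the maximum principle for $z^kp(1/z)$. The second follows from Cauchy--Schwarz and Parseval's identity. We also use three published results.

\begin{theorem}[Remez, see {\cite[Section 5.1]{borwein}}]\label{thm:remez}
Let $f$ be a real polynomial of degree at most $d$ and let $\epsilon\in(0,1)$. If $|f|\le1$ on a subset of $[0,1]$ of measure at least $1-\epsilon$, then $\Vert f\Vert_{[0,1]}\le\big((1+\sqrt\epsilon)/(1-\sqrt\epsilon)\big)^d$.
\end{theorem}

\begin{theorem}[three lines, see \cite{ransford}]\label{thm:lines}
Let $G$ be bounded and holomorphic on the strip $0<\re v<\pi/2$, and continuous on its closure except possibly at $0$. Suppose that $|G|\le A$ on the left edge, apart from $0$, and $|G|\le B$ on the right edge. Then $|G(\psi)|\le A^{1-2\psi/\pi}B^{2\psi/\pi}$ for $\psi\in(0,\pi/2)$.
\end{theorem}

The exceptional boundary point is allowed by the extended maximum principle~\cite[Theorem 3.6.9]{ransford}.

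\begin{theorem}[Baillon--Bruck bound, see \cite{cominetti}]\label{thm:km}
Let $F$ be a nonexpansive self-map of a bounded convex set $K$ in a normed space, let $x_0\in K$ and let $x_{k+1}=(x_k+Fx_k)/2$. Then $\Vert x_k-Fx_k\Vert\le2\operatorname{diam}(K)/\sqrt{\pi k}$ for $k\ge1$.
\end{theorem}

\section{LOCAL ACCELERATION UNDER GLOBAL CONVERGENCE}

The trade-off will be described by the following curve. For $\psi\in(0,\pi/2)$, set
\begin{equation}\label{eq:curve}
\lambda_\psi=\sec\psi\tan\psi,\qquad b_\psi=\sec\psi-\psi\lambda_\psi,\qquad\sigma_\psi=b_\psi+\frac\pi2\lambda_\psi .
\end{equation}
Let $\psi^*=0.8603\ldots$ be the root of $\psi\tan\psi=1$ in $(0,\pi/2)$, which is also the maximizer of $\psi\cos\psi$ there. Since $db_\psi/d\psi=-\psi\,d\lambda_\psi/d\psi<0$, the value $b_\psi$ decreases from $1$ to $0$ as $\psi$ goes from $0$ to $\psi^*$. At the endpoint,
\[
\sigma^*:=\sigma_{\psi^*}=\frac{\pi}{2\psi^*\cos\psi^*}=2.7995\ldots
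\]
Some rounded values are
\[
\begin{array}{c|ccccc}
\psi&0.1&0.4&0.6&0.7&\psi^*\\\hline
b_\psi&0.995&0.902&0.714&0.537&0\\
\sigma_\psi&1.153&1.623&2.016&2.266&2.800
\end{array}
\]

\subsection{The Limit on Acceleration}\label{sec:limit}

The exponents are defined one instance at a time, with no uniformity in the constants. Our first lemma shows that they nevertheless control uniform norms of the polynomials in~\eqref{eq:poly}.

\begin{lemma}\label{lem:uniform}
If a preset method has exponents $(b,\sigma)$, then
\[
\limsup_{k\to\infty}\Vert p_k\Vert_\D^{1/k}\le\gamma^b,\qquad\limsup_{k\to\infty}\Vert p_k\Vert_{[0,1]}^{1/k}\le\gamma^\sigma .
\]
\end{lemma}

\begin{proof}
Let $K\subset\mathbb C$ be a segment with affine parametrization $z(t)$, $t\in[0,1]$, and let $q>0$. We claim that if $\limsup_k|p_k(z(t))|^{1/k}\le q$ for almost every $t$, then $\limsup_k\Vert p_k\Vert_K^{1/k}\le q$.

Fix $q'>q$ and $\epsilon\in(0,1)$. The closed sets $\{t:|p_k(z(t))|\le Cq'^k\text{ for all }k\}$ increase with $C$, and their union has full measure. One of them therefore has measure at least $1-\epsilon$. Since $|p_k(z(t))|^2$ is a real polynomial in $t$ of degree at most $2k$, Theorem~\ref{thm:remez} gives
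\[
\Vert p_k\Vert_K\le Cq'^k\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^k .
\]
Taking $k$-th roots and letting $\epsilon\to0$ and $q'\to q$ proves the claim.

Now let $z$ be an eigenvalue of a stochastic matrix $P$. In~\eqref{eq:poly}, take for $\theta_0-\theta^*$ the real and the imaginary part of a sufficiently small eigenvector. This shows that $\limsup_k|p_k(z)|^{1/k}$ is at most $\gamma^b$, and at most $\gamma^\sigma$ if all eigenvalues of $P$ are positive.

For $z\in(0,1]$, the symmetric stochastic $2\times2$ matrix with diagonal entries $(1+z)/2$ has eigenvalues $1$ and $z$. The claim with $K=[0,1]$ gives the second assertion.

For the first, let $Q$ be the cyclic permutation matrix of order $n\ge3$ and let $\zeta=e^{2\pi i/n}$. The stochastic matrix $(1-t)Q^j+tQ^{j+1}$ has the eigenvalue $(1-t)\zeta^j+t\zeta^{j+1}$. So the claim applies, with $q=\gamma^b$, to each edge of the regular polygon with vertices $\zeta^j$. This polygon contains $\cos(\pi/n)\D$. The maximum principle and a rescaling of~\eqref{eq:growth} yield $\limsup_k\Vert p_k\Vert_\D^{1/k}\le\gamma^b/\cos(\pi/n)$. Let $n\to\infty$.
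\end{proof}

The next lemma sharpens the growth bound in~\eqref{eq:growth} for polynomials that are small on $[0,1]$. Comparing norms on an interval and a disc through Hadamard's convexity theorems is a known technique~\cite{bek}. The auxiliary function below also accounts for the degree, and does so with the optimal exponent.

\begin{lemma}\label{lem:twonorm}
If $\deg p\le k$, $R>1$ and $\psi\in(0,\pi/2)$, then
\[
|p(R)|\le R^{k\sec\psi}\,\Vert p\Vert_\D^{1-2\psi/\pi}\,\Vert p\Vert_{[0,1]}^{2\psi/\pi}.
\]
\end{lemma}

\begin{proof}
Put $w(v)=\csc v-\sin v=\cos v\cot v$ and $c=\log R/w(\psi)>0$. For $0\le\re v\le\pi/2$ and $v\ne0$, define
\[
G(v)=p\big(e^{cw(v)}\big)\,e^{-kc\cot v}.
\]
On this strip, $\re\sin v\ge0$ and $\re\cot v\ge0$. Also $|\csc v-\cot v|=|\tan(v/2)|\le1$, because $|\re(v/2)|\le\pi/4$. Hence $\max\{0,\re w(v)\}\le\re\cot v+1$, and~\eqref{eq:growth} gives $|G|\le e^{kc}\Vert p\Vert_\D$.

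On both edges, $\cot v$ is purely imaginary. On the left edge so is $w(v)$, and therefore $|G|\le\Vert p\Vert_\D$. On the right edge $\sin v=\cosh(\im v)\ge1$, so $w(v)\le0$ and $|G|\le\Vert p\Vert_{[0,1]}$. Finally, $G(\psi)=p(R)R^{-k\sec\psi}$, and Theorem~\ref{thm:lines} applies.
\end{proof}

\begin{theorem}[trade-off]\label{thm:tradeoff}
Let $\gamma\in(0,1)$. The exponents of every preset method satisfy
\begin{equation}\label{eq:tradeoff}
\Big(1-\frac{2\psi}\pi\Big)b+\frac{2\psi}\pi\,\sigma\le\sec\psi\qquad\text{for all }\psi\in(0,\pi/2).
\end{equation}
In particular, $b\ge b_\psi$ implies $\sigma\le\sigma_\psi$, and every safe method has $\sigma\le\sigma^*$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:twonorm} to $p_k$ with $R=1/\gamma$. The left side equals $1$ by~\eqref{eq:poly}. Taking $k$-th roots and using Lemma~\ref{lem:uniform}, we obtain
\[
1\le\gamma^{-\sec\psi+(1-2\psi/\pi)b+(2\psi/\pi)\sigma},
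\]
which is~\eqref{eq:tradeoff}. By~\eqref{eq:curve}, the pair $(b_\psi,\sigma_\psi)$ satisfies~\eqref{eq:tradeoff} with equality at $\psi$. This gives the second assertion, and the third is the case $\psi=\psi^*$.
\end{proof}

\begin{remark}
Letting $\psi\to0$ shows that a method which keeps the worst-case rate of VI has $\sigma\le1$. Near this end of the curve, $\sigma_\psi-1\sim\pi\sqrt{(1-b_\psi)/2}$. For large $\sigma$, the choice $\psi=\pi/2-2/\sigma$ in~\eqref{eq:tradeoff} gives $b\le-\pi\sigma^2/8+\mathcal O(\sigma)$. So a local exponent of order $\sqrt H$ forces divergence on some MDP, at a geometric rate bounded away from $1$ as $\gamma\to1$. The instability found in~\cite{goyal} for one iteration is thus shared by every preset method with comparable acceleration.
\end{remark}

\subsection{Extrapolated Value Iteration}\label{sec:extrap}

Theorem~\ref{thm:tradeoff} used only MDPs with one action per state. A matching method must also cope with changes of the greedy policy. We handle them by running plain VI and combining its iterates only at the end of a block. For a real polynomial $p(z)=\sum_{t=0}^Nc_tz^t$ with $p(1/\gamma)=1$, define
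\[
S_p\theta=\sum_{t=0}^Nc_t\gamma^{-t}\,T^t\theta .
\]
The weights sum to one, so iterating $S_p$ is a preset method with $\theta_k=S_p^{\lfloor k/N\rfloor}\theta_0$ (Algorithm~\ref{alg}).

\begin{algorithm}[H]
\caption{Extrapolated Value Iteration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta\in\mathbb R^n$ and coefficients $c_0,\dots,c_N$
\Loop
\State $y\leftarrow\theta$, \ $\theta\leftarrow c_0y$
\For{$t=1,\dots,N$}
\State $y\leftarrow Ty$, \ $\theta\leftarrow\theta+c_t\gamma^{-t}y$
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

Polynomial extrapolation is classical~\cite{golub}, and the idea of limiting the weights to control a nonlinearity is used in~\cite{scieur,barre}. The closest extremal problem is the constrained Chebyshev problem of Barr\'e, Taylor and d'Aspremont~\cite{barre}, who bound the $\ell_1$ norm of the weights and treat the nonlinearity as a perturbation. Here the relevant norm discounts the $t$-th weight by $\gamma^t$, and the nonlinearity need not be small.

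\begin{proposition}\label{prop:contraction}
If $\Vert p\Vert_1<1$, then on every MDP the map $S_p$ is a $\Vert p\Vert_1$-contraction with fixed point $\theta^*$. If in addition $r$ is continuously differentiable near $\theta^*$, then for every $\theta_0$
\[
\limsup_{k\to\infty}\Vert\theta_k-\theta^*\Vert^{1/k}\le\max\big\{|p(z)|^{1/N}:z\text{ is an eigenvalue of }P^*\big\}.
\]
\end{proposition}

\begin{proof}
The map $T^t$ is $\gamma^t$-Lipschitz and fixes $\theta^*$, which gives the first assertion. For the second, take a ball around $\theta^*$ on which~\eqref{eq:affine} holds. It is invariant under $T$ and $S_p$, and the iterates eventually enter it. On this ball $S_p\theta-\theta^*=p(P^*)(\theta-\theta^*)$, so the spectral radius formula applies.
\end{proof}

On that ball, $S_p$ is a Newton-type step $\theta-B^{-1}r(\theta)$ with $B^{-1}=(I-p(P^*))(I-\gamma P^*)^{-1}$. It satisfies the kappa condition of~\cite{gargiani} with $\kappa=\Vert p\Vert_1$. For each fixed $\gamma$, methods of this form are as good as general preset methods.

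\begin{corollary}\label{cor:universal}
Suppose that a preset method has exponents $(b,\sigma)$ with $b>0$, and let $\epsilon\in(0,b)$. Then some instance of Algorithm~\ref{alg} has exponents $(b-\epsilon,\sigma-\epsilon)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:uniform} and~\eqref{eq:growth}, for large $N$ we have $\Vert p_N\Vert_1\le\gamma^{(b-\epsilon)N}$ and $\Vert p_N\Vert_{[0,1]}\le\gamma^{(\sigma-\epsilon)N}$. Apply Proposition~\ref{prop:contraction} to $p_N$.
\end{proof}

\begin{example}
Let $C_d$ be the Chebyshev polynomial of degree $d\ge1$, choose $j$ with $\gamma^j<1/2$, and put $p(z)=C_d(2z^j-1)/C_d(2\gamma^{-j}-1)$. The coefficients of $C_d(2x-1)$ alternate in sign, so $\Vert p\Vert_1=C_d(3)/C_d(2\gamma^{-j}-1)<1$. The method is safe and has local exponent $\log C_d(2\gamma^{-j}-1)/(dj\delta)$. For $\gamma=0.99$, $j=70$ and $d=10$ this exceeds $2.42$, against less than $1.006$ in Example~\ref{ex:alpha}. As $d\to\infty$ and $\gamma^j\to1/2$, it tends to $\log_2(3+2\sqrt2)=2.543\ldots$, which is still below $\sigma^*$.
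\end{example}

To reach the curve~\eqref{eq:curve}, we sample the VI iterates at times that follow a hyperbolic secant. The following lemma analyzes this design in continuous time. Its second part is the usual error estimate for the trapezoidal rule on a strip~\cite{stenger}.

\begin{lemma}\label{lem:sum}
Fix $\psi\in(0,\pi/2)$. For $L>0$, let $\Lambda=\lambda_\psi L$ and
\[
\tau_j=\sech(\pi j/\Lambda),\qquad E(w)=\sum_{j\in\mathbb Z}(-1)^j\tau_je^{w\tau_j}.
\]
Then, with implied constants that depend only on $\psi$ as $L\to\infty$:
\begin{enumerate}
\item $\sum_j\tau_j\le1+\Lambda$;
\item $\sup_{w\le0}|E(w)|=\mathcal O(L^2e^{-\pi\Lambda/2})$;
\item $E(L)>0$ and $\log E(L)\ge b_\psi L-\mathcal O(\log L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows by comparison with $\int_{\mathbb R}\sech s\,ds=\pi$.

For real $w$, let $\varphi_w(s)=\sech s\,e^{w\sech s}$ and $\hat\varphi_w(\xi)=\int_{\mathbb R}\varphi_w(s)e^{-i\xi s}ds$. Poisson summation with step $\pi/\Lambda$, applied to the Schwartz function $\varphi_w(s)e^{i\Lambda s}$, gives
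\begin{equation}\label{eq:poisson}
E(w)=\frac\Lambda\pi\sum_{m\text{ odd}}\hat\varphi_w(m\Lambda).
\end{equation}

For real $s$ and $|x|<\pi/2$ we have $\re\cosh(s+ix)=\cosh s\cos x>0$. Hence $\re\sech(s+ix)>0$ and $|\sech(s+ix)|\le\sech s/\cos x$. For $w\le0$ and $x\in(0,\pi/2)$, shifting the line of integration to $\im s=-x\operatorname{sgn}\xi$ yields $|\hat\varphi_w(\xi)|\le\pi e^{-x|\xi|}/\cos x$. By~\eqref{eq:poisson},
\[
|E(w)|\le\frac{\Lambda}{\cos x\,\sinh(x\Lambda)} .
\]
The choice $x=\pi/2-1/\Lambda$ proves the second assertion.

For the third, expand the exponential in $\varphi_L$ and use the beta integral
\[
\int_{\mathbb R}\sech^{d+1}(s)\,e^{-i\xi s}ds=\frac{2^d}{d!}\Big|\Gamma\Big(\frac{d+1+i\xi}2\Big)\Big|^2,\qquad d=0,1,\dots
\]
This turns~\eqref{eq:poisson} at $w=L$ into a double series of positive terms. Keeping only one of them gives, for every $d$,
\begin{equation}\label{eq:oneterm}
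E(L)\ge\frac\Lambda\pi\,\frac{(2L)^d}{(d!)^2}\Big|\Gamma\Big(\frac{d+1+i\Lambda}2\Big)\Big|^2 .
\end{equation}
Let $\nu=\sec\psi$ and $d=\lfloor\nu L\rfloor$. Since $\nu+i\lambda_\psi=\nu^2e^{i\psi}$, the argument of $\Gamma$ is $\frac12\nu^2Le^{i\psi}+\mathcal O(1)$. By Stirling's formula,
\begin{align*}
\log(2L)^d&=\nu L\log(2L)+\mathcal O(\log L),\\
\log(d!)^2&=2\nu L\log(\nu L)-2\nu L+\mathcal O(\log L),\\
\log\Big|\Gamma\Big(\frac{d+1+i\Lambda}2\Big)\Big|^2&=\nu L\log(\nu^2L/2)-\psi\lambda_\psi L-\nu L+\mathcal O(\log L).
\end{align*}
The three leading terms cancel in~\eqref{eq:oneterm}. What remains is $(\nu-\psi\lambda_\psi)L+\mathcal O(\log L)=b_\psi L+\mathcal O(\log L)$.
\end{proof}

We now round the times to even integers. With $\tau_j$ as in Lemma~\ref{lem:sum}, define
\begin{equation}\label{eq:design}
t_j=2\Big\lceil\frac{L\tau_j}{2\delta}\Big\rceil,\qquad N=t_0,\qquad\tilde p(z)=\sum_{j\in\mathbb Z}(-1)^j\tau_jz^{t_j},\qquad p=\frac{\tilde p}{\tilde p(1/\gamma)} .
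\end{equation}
The series converges absolutely and $2\le t_j\le N$, so $\tilde p$ is an even polynomial of degree at most $N$.

\begin{theorem}[sharpness]\label{thm:sharp}
Let $\psi\in(0,\psi^*)$ and $\epsilon\in(0,b_\psi)$. There are $L>0$ and $\gamma_0<1$ such that, for all $\gamma\in(\gamma_0,1)$, the polynomial $p$ in~\eqref{eq:design} is well defined and
\[
\Vert p\Vert_1\le\gamma^{(b_\psi-\epsilon)N},\qquad\Vert p\Vert_{[-1,1]}\le\gamma^{(\sigma_\psi-\epsilon)N}.
\]
Consequently, Algorithm~\ref{alg} is safe and has exponents $(b_\psi-\epsilon,\sigma_\psi-\epsilon)$. The asymptotic rate is at most $\gamma^{\sigma_\psi-\epsilon}$ on every spectrally real MDP and from every starting point.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sum} and~\eqref{eq:curve}, we can fix $L$ so large that
\begin{equation}\label{eq:strict}
\frac{1+\Lambda}{E(L)}<e^{-(b_\psi-\epsilon)L},\qquad\frac{\sup_{w\le0}|E(w)|}{E(L)}<e^{-(\sigma_\psi-\epsilon)L}.
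\end{equation}
Now let $\gamma\to1$. Put $\tau_j'=\delta t_j/L$, so that $0\le\tau_j'-\tau_j\le2\delta/L$ and
\[
\tilde p(e^{\delta w/L})=\sum_j(-1)^j\tau_je^{w\tau_j'} .
\]
Taking $w=L$, dominated convergence gives $\tilde p(1/\gamma)\to E(L)>0$. Also $\gamma^N\to e^{-L}$.

For $w\le0$, the difference $|e^{w\tau_j'}-e^{w\tau_j}|$ is at most $1$. It is also at most $|w|e^{w\tau_j}(\tau_j'-\tau_j)\le(\tau_j'-\tau_j)/\tau_j$. Therefore
\[
\sup_{w\le0}\big|\tilde p(e^{\delta w/L})-E(w)\big|\le\sum_j\min\{\tau_j,2\delta/L\}\longrightarrow0 .
\]
Since $\tilde p$ is even, it follows that $\Vert\tilde p\Vert_{[-1,1]}\to\sup_{w\le0}|E(w)|$. Moreover $\Vert\tilde p\Vert_1\le1+\Lambda$. The strict inequalities~\eqref{eq:strict} now give both norm bounds for $\gamma$ close to $1$. The remaining assertions follow from Proposition~\ref{prop:contraction}.
\end{proof}

Theorems~\ref{thm:tradeoff} and~\ref{thm:sharp} identify $\{(b_\psi,\sigma_\psi):0<\psi\le\psi^*\}$ as the exact frontier of safe preset methods in the limit $\gamma\to1$. In particular, the supremum of the local exponents of safe methods tends to $\sigma^*$. The frontier is unchanged if acceleration is required on all spectrally real MDPs, or if both guarantees are required only for policy evaluation.

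\subsection{$\alpha$-Value Iteration with a Schedule}\label{sec:schedules}

We return to the scalar schedules~\eqref{eq:schedule}, which keep no memory. A step with $\alpha=1-\gamma$ annihilates the error along the constant vector, the direction also targeted by rank-one corrections~\cite{bertsekas}. Such a step can magnify other errors by a factor of order $H$. The schedule below first makes the residual small enough to absorb this.

\begin{proposition}\label{prop:lower}
Repeat the following cycle: $N_1=\lceil H\rceil$ steps with $\alpha=2$, then $N_2=\lceil H\log(10\sqrt H)\rceil$ steps with $\alpha=1$, then one step with $\alpha=1-\gamma$. On every MDP, each cycle at least halves $\Vert\theta-\theta^*\Vert$. The schedule is safe and, as $H\to\infty$, has local exponent $1+(2\log\log H-\mathcal O(1))/\log H$.
\end{proposition}

\begin{proof}
Let $D$ be the error at the start of a cycle, and let $y$ be the iterate before its last step. The ball of radius $D$ around $\theta^*$ is convex and invariant under $T$, so it contains all iterates up to $y$. By Theorem~\ref{thm:km}, the residual after $N_1$ steps has norm at most $4D/\sqrt{\pi H}$. Since $\gamma^{N_2}\le1/(10\sqrt H)$, \eqref{eq:residual} gives $\Vert r(y)\Vert\le2D/(5\sqrt\pi H)$ and then
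\[
\Vert y-Hr(y)-\theta^*\Vert\le2H\Vert r(y)\Vert\le\frac{4D}{5\sqrt\pi}\le\frac D2 .
\]
This proves safety.

On a spectrally positive MDP, the iterates eventually remain where~\eqref{eq:affine} holds. A cycle then multiplies the error by $p(P^*)$, where
\[
p(z)=-\gamma H(1-z)\,(\gamma z)^{N_2}\Big(\frac{1+\gamma z}2\Big)^{N_1}.
\]
On $[0,1]$ we have $z^{N_2}(1-z)\le1/N_2$, so $\Vert p\Vert_{[0,1]}\le\gamma^{N_2}H/N_2$. The schedule therefore has local exponent
\[
\frac{N_2\delta+\log(N_2/H)}{(N_1+N_2+1)\delta}=\frac{\frac12\log H+\log\log H+\mathcal O(1)}{\frac12\log H+\mathcal O(1)},
\]
which has the stated form.
\end{proof}

No schedule improves the leading term of this gain, even if it is aperiodic or takes negative steps.

\begin{theorem}[optimal schedules]\label{thm:schedules}
As $H\to\infty$, the supremum of the local exponents of safe scalar schedules is
\[
1+\frac{2\log\log H+\mathcal O(1)}{\log H}.
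\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lower}, only the upper bound remains. Use the variable $Y=H(1-\gamma z)$. It maps $[0,1]$ onto $[1,H]$ and the unit circle onto the circle $|Y-H|=H-1$. Also
\[
p_k(z)=\prod_{j<k}(1-u_jY),\qquad u_j=\frac1{H\alpha_j}.
\]
Set
\[
\eta=\frac1{\log H},\qquad\mu=\frac{2\log(8e/\eta)}{\log(H/16)}=\frac{2\log\log H+\mathcal O(1)}{\log H}.
\]
For large $H$ we have $\eta,\mu\in(0,1]$, and the circle contains a point $Y_c$ with $\re Y_c=1+1/\mu$. Then $|Y_c|^2=1+2H/\mu$, so for real $u$
\begin{equation}\label{eq:Yc}
|1-uY_c|^2=(1-u)^2+\frac{2u(uH-1)}\mu .
\end{equation}
Define
\[
\Phi_1(u)=\frac1\eta\int_1^{1+\eta}\log|1-uY|\,dY,\qquad\Phi_2(u)=\mu\log|1-uY_c| .
\]
We claim that, uniformly in $u\in\mathbb R$,
\begin{equation}\label{eq:certificate}
\Phi_1(u)+\Phi_2(u)\ge-\frac{1+\mu+\mathcal O(\eta)}H .
\end{equation}
We use two estimates. From $\log(1-t)\ge-t-t^2$ on $[0,1/2]$,
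\begin{equation}\label{eq:phi1}
\Phi_1(u)\ge-(1+\eta)u-4u^2\ge-3u\qquad\text{for }0\le u\le1/4 .
\end{equation}
From~\eqref{eq:Yc}, using $uH\ge2+2\mu$,
\begin{equation}\label{eq:phi2}
\Phi_2(u)\ge\frac\mu2\log\Big(1+\frac{u^2H}\mu\Big)\qquad\text{for }u\ge12/H .
\end{equation}

\emph{Case $u<0$.} Both $\Phi_1$ and $\Phi_2$ are nonnegative.

\emph{Case $0\le u\le12/H$.} Put $\omega=uH$. Expanding the logarithm of~\eqref{eq:Yc} gives $H\Phi_2(u)=\omega^2-(1+\mu)\omega+\mathcal O(1/(\mu H))$. Together with~\eqref{eq:phi1},
\[
H(\Phi_1+\Phi_2)\ge\omega^2-(2+\eta+\mu)\omega-\mathcal O\Big(\frac1{\mu H}\Big)\ge-\Big(1+\frac{\eta+\mu}2\Big)^2-\mathcal O\Big(\frac1{\mu H}\Big).
\]
This implies~\eqref{eq:certificate}, because $\mu^2$ and $1/(\mu H)$ are $o(\eta)$.

\emph{Case $12/H\le u\le1/4$.} By~\eqref{eq:phi1}, it suffices to show that $\Phi_2(u)\ge3u$. We apply~\eqref{eq:phi2} in three ranges. If $u^2H\le\mu$, then $\Phi_2\ge u^2H/4\ge3u$. If $u^2H>\mu$ and $u\le\mu/9$, then $\Phi_2\ge(\mu/2)\log2\ge3u$. If $u>\mu/9$, then $\Phi_2\ge(\mu/2)\log(\mu H/81)$, which tends to infinity with $H$.

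\emph{Case $u\ge1/4$.} The mean of $\log|Y-x|$ over an interval of length $\eta$ is smallest when $x$ is the midpoint, where it equals $\log(\eta/(2e))$. Hence $\Phi_1(u)\ge\log u+\log(\eta/(2e))\ge-\log(8e/\eta)$. By~\eqref{eq:phi2}, $\Phi_2(u)\ge(\mu/2)\log(H/16)=\log(8e/\eta)$. The sum is nonnegative.

This proves~\eqref{eq:certificate}. Summing it over $u_0,\dots,u_{k-1}$ gives
\[
\log\Vert p_k\Vert_{[0,1]}+\mu\log\Vert p_k\Vert_\D\ge-k\,\frac{1+\mu+\mathcal O(\eta)}H .
\]
Consider a safe schedule with local exponent $\sigma$. Dividing by $k$ and applying Lemma~\ref{lem:uniform} with $b=0$ yields $\sigma\delta\le(1+\mu+\mathcal O(\eta))/H$. Since $\delta\ge1/H$, we conclude that $\sigma\le1+\mu+\mathcal O(\eta)$.
\end{proof}

\section{CONCLUSIONS \& FUTURE WORK}

We determined how far the two guarantees of $\alpha$-VI can be pushed together. Subject to convergence on every MDP, the best guaranteed local speed-up is $1+\mathcal O(1/H)$ for a constant $\alpha$ and $1+(2\log\log H+\mathcal O(1))/\log H$ for a schedule. For general preset methods it tends to $2.7995\ldots$ and never exceeds this value. One additional vector of memory suffices to approach this limit. A larger guaranteed gain from affine combinations of Bellman evaluations requires coefficients that depend on the instance, for example through residual tests, or a smaller class of instances.

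Two questions remain. For fixed $\gamma$, Theorem~\ref{thm:tradeoff} bounds the frontier and Corollary~\ref{cor:universal} reduces it to an extremal problem for polynomials, but we have solved that problem only as $\gamma\to1$. It would also be useful to know the frontier when acceleration is required for eigenvalues in a sector with vertex at $1$, which would cover some nonreversible optimal policies.

\end{document}
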